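# Sharp Recording-Length Thresholds for Learning Neuronal Functional Connectivity at Low Firing Rates

Claude

*Autonomous unpublished manuscript*

Inhibitory connections are harder to find in spike train data than excitatory ones, and the difficulty is usually attributed to low firing rates. In this article, we ask how much of it is caused by the penalty. We study the Poisson generalized linear model (GLM) for a large sparse network with a fixed number $Q$ of lags, finitely many fixed interaction kernels, and a common baseline rate that is polynomially small in the number of neurons. In this regime we find, with exact constants, the recording length at which the connectivity graph becomes recoverable, both by an arbitrary method and by the sparse group Lasso. For strong inhibition at all lags, the best-tuned sparse group Lasso needs a recording about $2\sqrt Q/\log Q$ times longer than necessary when $Q$ is large, and its $L_1$ component never lowers its threshold. In the same limit of strong inhibition, every sign-symmetric convex penalty shared by all pairs loses a factor of at least $1/(2\log 2-1)\approx2.59$. We propose an asymmetric convex "deviance" penalty that has no tuning parameter and attains the information-theoretic threshold for all kernels at once.

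KEY WORDS: Cross-correlogram; Exact recovery; Inhibition; Large deviations; Sparse group Lasso; Spike train data.

## 1. INTRODUCTION

A multi-electrode recording may contain many thousands of time bins and still carry little information about a given pair of neurons. If each neuron fires with probability about $\lambda$ in each of $n$ bins, then two unconnected neurons fire at a prescribed lag only about $n\lambda^2$ times. A connection must be detected from these few coincidences, in competition with the chance coincidences of all other pairs. An experimenter therefore needs to know how long to record, and whether the method of analysis wastes part of the recording.

### 1.1 Existing Work

Zhang et al. (2016) proposed the "structural information enhanced" GLM (SIE-GLM). It treats the lag coefficients of each ordered pair of neurons as a group and applies the sparse group Lasso (SGL) of Simon et al. (2013). For $C$ neurons they proved estimation consistency when $C^4/n\to0$, assuming bounded counts and a well-conditioned design. In their simulations grouping improved detection, but inhibitory connections were missed more often than excitatory ones. They suggested the low baseline rate as the reason.

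The asymmetry between excitation and inhibition was noted for cross-correlograms by Aertsen and Gerstein (1985). Kobayashi et al. (2019) gave approximate recording durations for detecting a connection, and De Santis et al. (2026) obtained exponential error bounds for pairwise tests of both signs. For penalized network estimators, error bounds were proved by Hansen, Reynaud-Bouret, and Rivoirard (2015), Hall, Raskutti, and Willett (2019), and Mark, Raskutti, and Willett (2019). Cai, Zhang, and Guan (2024) proved selection consistency for a group penalty. Ivanoff, Picard, and Rivoirard (2016) calibrated Lasso and group Lasso weights for Poisson regression.

The closest result on recording length is that of Linkerhägner et al. (2026). For sparse, weakly coupled, excitatory Hawkes networks, they show that a time of order $\log C$ is necessary and sufficient for exact recovery. They do not determine the constant, and they list inhibition as an open direction. Exact constants are known in other selection problems, including the Gaussian sequence model (Butucea et al. 2018) and the stochastic block model (Abbe and Sandon 2015).

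### 1.2 Motivation for Our Work

Order-of-magnitude results cannot say what grouping gains, since in our setting the Lasso, the SGL, and the best possible method all need $n\lambda^2$ of order $\log C$. We therefore ask for the constants. Does the SIE penalty extract all the information in a group of lags, and if not, does any convex penalty? Our answers hold for sparse networks with a common low baseline rate, a fixed number of lags, and finitely many fixed kernels (Conditions A1–A3). They are as follows.

- We give a geometric criterion for graph recovery that covers all coercive convex group penalties at once.
- We find the exact threshold of the SIE-GLM under the best possible tuning. It has a floor that no strength of inhibition can lower, and this floor exceeds the information-theoretic one.
- We find the exact information-theoretic threshold and construct a convex penalty that attains it without knowing the kernels.
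- We quantify the cost of sign symmetry, and show that the shape of an optimal penalty at the origin is asymptotically forced.

The underlying mechanism is classical. Hoeffding (1965) showed that in the large deviation regime, the chi-squared test for multinomial data is inferior to the likelihood ratio test. We show that the group Lasso behaves like the former, and we build a penalty that behaves like the latter. The main technical work is to establish this for the jointly fitted GLM, with dependent spike trains and growing in-degrees.

Section 2 describes the model and the proposed penalty. Section 3 states the theorems. Section 4 evaluates the thresholds numerically, and Section 5 discusses limitations. All proofs are in the appendices.

## 2. METHODOLOGICAL DEVELOPMENT

### 2.1 Background on the Penalized GLM

Let $N_i(k)$ be the spike count of neuron $i$ in bin $k$, with $N_i(k)=0$ for $k\le0$. Put $x_i(k)=(N_i(k-1),\dots,N_i(k-Q))^T$. Given the past, the counts $N_c(k)$, $c=1,\dots,C$, are independent Poisson variables with means $\lambda_c(k)$, where

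$$\log\lambda_c(k)=\gamma_{c;0}+\sum_{i=1}^C x_i(k)^T\gamma^{(c,i)}.\tag{2.1}$$

This is the model of Zhang et al. (2016), with equal history windows and no extrinsic covariates. The block $\gamma^{(c,c)}$ is autoregressive. For $i\ne c$ we call $\gamma^{(c,i)}\in\mathbb R^Q$ the *kernel* of the pair $(c,i)$, and we call $i$ a *parent* of $c$ if this kernel is nonzero. A nonzero kernel is *inhibitory* if it has no positive entry.

The parameter $\theta$ of neuron $c$ is estimated by minimizing

$$\ell_c(\theta)+\sum_{i=1}^C\Omega_{c,i}(\gamma^{(c,i)}),\qquad \ell_c(\theta)=\sum_{k=1}^n\{\lambda_c(k)-N_c(k)\log\lambda_c(k)\}.\tag{2.2}$$

A penalty $\Omega:\mathbb R^Q\to[0,\infty)$ is *admissible* if it is convex, vanishes at $0$, and tends to infinity as $\|\gamma\|_2\to\infty$. The SIE-GLM uses

$$\Omega(\gamma)=n\eta\{\alpha\|\gamma\|_1+(1-\alpha)\sqrt Q\,\|\gamma\|_2\},\qquad \eta>0,\quad\alpha\in[0,1].\tag{2.3}$$

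Here $\alpha=1$ gives the Lasso and $\alpha=0$ gives the group Lasso.

Fix a nonempty set $\mathcal T$ of target neurons. It may be a single neuron or the whole ensemble. Let

$$\mathcal E=\{(c,i):c\in\mathcal T,\ i\ne c\},\qquad L=\log|\mathcal E|,$$

and let $S\subset\mathcal E$ be the set of pairs with a nonzero kernel. A fit *recovers* $S$ if the pairs in $\mathcal E$ with a nonzero fitted kernel are exactly those in $S$. The cross-correlogram of a pair $p=(c,i)$ is $O_p=\sum_{k=1}^nN_c(k)x_i(k)$.

### 2.2 Proposed Deviance Penalty

Let $\phi(z)=(1+z)\log(1+z)-z$ for $z\ge-1$, and define the compact convex set

$$H(\nu,L)=\Big\{z\in[-\nu,\infty)^Q:\ \nu\sum_{q=1}^Q\phi(z_q/\nu)\le L\Big\}.$$

It consists of the departures from a flat correlogram of height $\nu$ whose Poisson deviance is at most $2L$. With $\hat\mu_{c,i}=n^{-1}\sum_kN_c(k)\sum_kN_i(k)$, we propose

$$\Omega_{c,i}(\gamma)=(1+L^{-1/2})\max\{\gamma^Tz:\ z\in H(\hat\mu_{c,i},L)\}.\tag{2.4}$$

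This penalty is admissible when $\hat\mu_{c,i}>0$; otherwise any admissible penalty may be used. By Lagrange duality, the maximum in (2.4) equals

$$\inf_{u>0}u\Big\{L+\hat\mu_{c,i}\sum_q\big(e^{\gamma_q/u}-1-\gamma_q/u\big)\Big\}.$$

This is the entropic value-at-risk (Ahmadi-Javid 2012) of a centered Poisson score. It charges less for an inhibitory kernel than for its excitatory mirror image. By Moreau's identity, a proximal gradient step for (2.4) needs only one projection onto a $Q$-dimensional convex set per pair.

## 3. THEORETICAL PROPERTIES

All limits are taken as $C\to\infty$, under the following conditions.

**A1.** $Q$ is fixed, and $\gamma_{c;0}=\log\lambda$ for all $c$. There are constants $a\in(0,1)$ and $\Gamma>0$ such that $\lambda\le C^{-a}$, every lag coefficient is at most $\Gamma$ in absolute value, and every neuron has at most $\lambda^{a-1}$ parents.

**A2.** With $\mu=n\lambda^2$, we have $\mu/L\to t\in(0,\infty)$.

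**A3.** $S$ is the disjoint union of a fixed number of nonempty classes $S_1,\dots,S_J$. The pairs in $S_j$ have a fixed kernel $g_j\ne0$, and $L^{-1}\log|S_j|\to\beta_j\in[0,1)$.

The number $t$ is the rescaled recording length. The conditions allow both $C\gg n$ and $n\gg C^4$. They also allow feedback loops, hubs, self-excitation, and kernels of mixed sign. We do not assume stationarity, bounded counts, or incoherence of the design. One target with boundedly many parents has $\beta_j=0$. A whole network with order $C$ connections in each class has $\beta_j=1/2$.

Put $S_0=\mathcal E\setminus S$, $g_0=0$, $\beta_0=1$, and $y_j=\exp(g_j)$ entrywise. Define

$$D(x,y)=\sum_q\{x_q\log(x_q/y_q)-x_q+y_q\},\qquad \mathcal B_j=\mathcal B_j(t)=\{x\in[0,\infty)^Q:\ tD(x,y_j)\le\beta_j\}.$$

The *acceptance set* of a penalty $\Omega$ is $K=\mathbf 1+\partial\Omega(0)/\mu$, where $\partial\Omega(0)$ is the subdifferential at zero. Theorem 1 says that the correlograms of class $j$ fill out the ball $\mathcal B_j$, and that recovery is decided by how $K$ separates these balls.

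**Theorem 1.** *Assume Conditions A1–A3.*

*(i) For $j=0,\dots,J$, the Hausdorff distance between $\{O_p/\mu:p\in S_j\}$ and $\mathcal B_j$ tends to $0$ in probability.*

*(ii) Fix $\epsilon>0$. With probability tending to one, the following hold simultaneously for every admissible $\Omega$ shared by the pairs in $\mathcal E$, and for all admissible autoregressive penalties.*

- *(a) If $K$ contains the $\epsilon$-neighborhood of $\mathcal B_0$ and misses the $\epsilon$-neighborhoods of $\mathcal B_1,\dots,\mathcal B_J$, then the fit is unique and recovers $S$.*
- *(b) If some fit recovers $S$, then every point of $\mathcal B_0$ is within $\epsilon$ of $K$, and every point of $\mathcal B_1\cup\dots\cup\mathcal B_J$ is within $\epsilon$ of the complement of $K$.*

To specialize to (2.3), let $r_\alpha=\alpha+(1-\alpha)\sqrt Q$. Let $\|\cdot\|_{(\alpha)}$ be the norm with unit ball

$$\{\alpha\mathbb B_\infty+(1-\alpha)\sqrt Q\,\mathbb B_2\}/r_\alpha,$$

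where $\mathbb B_\infty$ and $\mathbb B_2$ are the usual unit balls. Let $\varrho(t)>0$ solve $\phi(\varrho)=1/t$, and set

$$d_\alpha(t)=\min_{j\ge1}\min_{x\in\mathcal B_j(t)}\|x-\mathbf 1\|_{(\alpha)},\qquad t_{\rm SGL}(\alpha)=\inf\{t:d_\alpha(t)>\varrho(t)\}.$$

**Theorem 2.** *Assume Conditions A1–A3, and let the targets share their tuning parameters.*

*(i) If $t>t_{\rm SGL}(\alpha)$, then for a nonrandom $\eta$ of order $\lambda^2$, the SIE-GLM recovers $S$ with probability tending to one.*

*(ii) If $t<t_{\rm SGL}(\alpha)$, then with probability tending to one, no tuning $(\alpha',\eta)$ with $\alpha'\ge\alpha$ recovers $S$.*

*(iii) $t_{\rm SGL}(\alpha)$ is nondecreasing in $\alpha$.*

Part (ii) covers every data-driven tuning rule. Taking $\mathcal T$ to be one neuron, it covers the neuron-by-neuron BIC of Zhang et al. (2016).

The fundamental limit is

$$t^*=\max_{1\le j\le J}\ \inf_{0<u<1}\ \frac{1-u+u\beta_j}{\sum_q\big(1-u+uy_{jq}-y_{jq}^u\big)}.\tag{3.1}$$

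The denominator is the Poisson Chernoff expression that also governs community recovery in Abbe and Sandon (2015).

**Theorem 3.** *Assume Conditions A1–A3.*

*(i) If $t>t^*$, then with probability tending to one, the fit with penalty (2.4) is unique and recovers $S$.*

*(ii) Suppose $t<t^*$, and let $j$ attain the maximum in (3.1). Relocate the connections of class $j$ to a uniformly random subset of $S_j\cup S_0$ of the same size. Then every estimator identifies the resulting graph with probability tending to zero, even if it is told everything except this subset.*

The corollaries make the comparison explicit for $J=1$. We write $g=g_1$ and $z=\exp(g)-\mathbf 1$, and "$g\to-\infty$" refers to all entries of $g$.

**Corollary 1.** *Assume Conditions A1–A3 with $J=1$.*

*(i) If $\beta_1=0$, then*

$$t^*=\frac1{\sum_q\phi(z_q)},\qquad t_{\rm SGL}(\alpha)=\frac1{\phi(\|z\|_{(\alpha)})}.$$

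*These coincide if and only if $g$ has exactly one nonzero entry and that entry is positive. The supremum of $t_{\rm SGL}(\alpha)/t^*$ over inhibitory kernels is $Q/\phi(r_\alpha)$.*

*(ii) For any $\beta_1$ and any inhibitory $g$, we have $t_{\rm SGL}(\alpha)\ge1/\phi(r_\alpha)$. As $g\to-\infty$, $t_{\rm SGL}(\alpha)\to1/\phi(r_\alpha)$ and $t^*\to1/Q$.*

Thus, for strong inhibition, the smallest loss within the family (2.3) is the factor $Q/\phi(\sqrt Q)$, which is asymptotic to $2\sqrt Q/\log Q$ for large $Q$. A constant factor of loss is unavoidable for any *even* penalty, meaning one with $\Omega(-\gamma)=\Omega(\gamma)$.

**Corollary 2.** *Assume Conditions A1–A3 with $J=1$. Consider admissible penalties shared by the pairs in $\mathcal E$, and let $t_{\rm even}=1/\sum_q\phi(|z_q|)$.*

*(i) If $g$ is inhibitory and $t<t_{\rm even}$, then with probability tending to one, no even penalty recovers $S$. Moreover, $t_{\rm even}/t^*\to1/(2\log2-1)$ as $g\to-\infty$.*

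*(ii) If $\beta_1=0$ and $t>t_{\rm even}$, then some even penalty recovers $S$ with probability tending to one. When $\beta_1=0$, $t_{\rm even}/t^*\le1/(2\log2-1)$ for every $g$.*

Finally, the acceptance set of an optimal penalty is forced to be the deviance ball.

**Corollary 3.** *Fix $\mathcal T,n,\lambda$ as in Conditions A1 and A2, and a nonrandom sequence of admissible penalties shared by all pairs. Suppose that it recovers $S$, with probability tending to one, whenever the network has a single connection, located in $\mathcal E$, with a fixed kernel for which $t^*<t$. Then each $x\in(0,\infty)^Q$ eventually lies in $K$ if $tD(x,\mathbf 1)<1$, and eventually lies outside $K$ if $tD(x,\mathbf 1)>1$.*

## 4. NUMERICAL ILLUSTRATION

Table 1 evaluates the formulas of Corollaries 1 and 2 at $Q=10$, the window used by Zhang et al. (2016). Their grid for $\alpha$ runs from $0.1$ to $0.9$. On that grid, the limiting threshold for silencing inhibition is between 4 and 18 times the optimal one.

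**Table 1.** Thresholds for $t$ when $Q=10$, $J=1$, and $\beta_1=0$.

| Penalty | Silencing at all lags (limit) | Rate halved at all lags | Rate tripled at one lag |
|---|---|---|---|
| Deviance (optimal) | 0.10 | 0.65 | 0.77 |
| Best even penalty | 0.26 | 0.92 | 0.77 |
| Group Lasso | 0.36 | 1.15 | 0.77 |
| SGL, $\alpha=0.1$ | 0.40 | 1.31 | 0.77 |
| SGL, $\alpha=0.5$ | 0.72 | 2.41 | 0.77 |
| SGL, $\alpha=0.9$ | 1.83 | 6.42 | 0.77 |
| Lasso | 2.59 | 9.24 | 0.77 |

Table 2 shows that real recordings fall on this scale. It is computed from supplementary Tables S5 and S7 of Zhang et al. (2016), taking $\lambda$ to be the average count per bin and $L=\log(C-1)$. The comparison is descriptive only, because the true networks are unknown.

**Table 2.** The eight T-maze experiments.

| Experiment | 3 | 1 | 4 | 2 | 7 | 6 | 8 | 5 |
|---|---|---|---|---|---|---|---|---|
| $n\lambda^2/L$ | 32.9 | 10.9 | 6.6 | 4.3 | 3.6 | 2.8 | 2.8 | 1.9 |
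| Inhibitory connections reported by the SGL | 16 | 19 | 19 | 18 | 0 | 4 | 0 | 4 |

## 5. DISCUSSION

At low firing rates, the size of a norm penalty is dictated by the worst chance event among unconnected pairs. For the SGL, that event is an excess of coincidences at a single lag. A trough spread over many lags can be far less probable than this excess and still have a smaller norm, so the SGL discards it. The deviance penalty ranks correlograms by how improbable they are, and this removes the loss.

The results are first-order asymptotics with $Q$ fixed. The neglected terms, of order $Q\log L$ relative to $L$, are not small for ensembles of the size in Table 2. In practice the radius $L$ in (2.4) should therefore be enlarged or tuned, and we report no finite-sample study. Theorem 2(iii) does not exclude a benefit from the $L_1$ term when $Q$ grows with $C$, or when the aim is to select individual lags. We have not treated unequal baselines, extrinsic covariates, nonconvex penalties, or the behavior exactly at a threshold.

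## APPENDIX A: NOTATION AND ELEMENTARY FACTS

Put $\zeta=\lambda^{a/4}$. Conditions A1 and A2 give $L=O\{\log(1/\lambda)\}$, $C\le\lambda^{-1/a}$, $\mu\zeta\to0$, and $n\le\lambda^{-3}$ for large $C$. Also $\log(C-1)\le L\le2\log C$ and $|S_0|/|\mathcal E|\to1$. Constants in $O(\cdot)$ never depend on the neurons or the penalties.

Taylor's formula gives $\phi(z)=z^2\psi(z)$ with $\psi(z)=\int_0^1(1-u)/(1+uz)\,du$. The function $\psi$ is strictly decreasing, with $\psi(-1)=1$ and $\psi(1)=\phi(1)=2\log2-1$. Hence, for $z\in[-1,\infty)^Q$,

$$D(\mathbf 1+z,\mathbf 1)=\sum_q\phi(z_q)\ge\sum_q\phi(|z_q|)\ge\phi(\|z\|_2),\tag{A.1}$$

$$\phi(z_q)\le z_q^2,\qquad\phi(z_q)\le\phi(|z_q|)/\phi(1).\tag{A.2}$$

For $z\ne0$, equality holds throughout (A.1) exactly when $z$ is a positive multiple of a coordinate vector.

The unit ball of $\|\cdot\|_{(\alpha)}$ is $\omega\mathbb B_\infty+(1-\omega)\mathbb B_2$, where $\omega=\alpha/r_\alpha$ increases with $\alpha$. So the norm is nonincreasing in $\alpha$. Using $\mathbb B_2\subset\mathbb B_\infty\subset\sqrt Q\,\mathbb B_2$, we obtain

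$$\|z\|_\infty\le\|z\|_{(\alpha)}\le\|z\|_2,\qquad \frac{r_\alpha}{\sqrt Q}\|z\|_2\le\|z\|_{(\alpha)}\le r_\alpha\|z\|_\infty.\tag{A.3}$$

In particular, $\|\mathbf 1\|_{(\alpha)}=r_\alpha$.

We also use the following fact, which is seen by comparing support functions.

**(F)** A closed convex set that comes within $\epsilon$ of every point of a Euclidean ball of radius $3\epsilon$ contains the concentric ball of radius $2\epsilon$.

## APPENDIX B: PROOFS OF RESULTS IN SECTION 3

### B.1 Coupling With Independent Spike Trains

We use the Poisson embedding of Brémaud and Massoulié (1996). Let $\Pi_{i,k}$, $k\ge1$, be independent unit-rate Poisson processes on $[0,\infty)$, and realize the model by $N_i(k)=\Pi_{i,k}[0,\lambda_i(k)]$. Write $\Pi_i=(\Pi_{i,k})_k$.

Choose an integer $B$ with $aB/2\ge3+7/a$, and put $A=e^{\Gamma B}$. Define

$$M_i(k)=\Pi_{i,k}[0,\lambda],\qquad U_i(k)=\Pi_{i,k}[0,A\lambda],$$

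both zero for $k\le0$. Let $V_c$ consist of $c$ and its parents, and set

$$R_{ci}(k)=\sum_{v\in V_c\cup V_i}\ \sum_{l=k-2Q}^{k+Q}U_v(l).$$

**Lemma 1.** *There are a constant $B_1$ and an event $G$, with $P(G^c)=O(C^{-5})$, on which the following hold for all $c$ and $i$. Here $k$ ranges over $1,\dots,n$.*

1. *$R_{ci}(k)\le B$ for all $k$.*
2. *$\#\{k:R_{cc}(k)\ge1\}\le\zeta n$.*
3. *$\#\{k:U_i(k-q)\ge1,\ R_{ci}(k)\ge2\}\le\zeta n\lambda$ for $0\le q\le Q$.*
4. *$\#\{k:U_c(k)U_i(k-q)\ge1\}\le B_1L$ for $1\le q\le Q$.*
5. *$\#\{k:U_c(k)U_i(k-q)\ge1,\ R_{ci}(k)\ge3\}\le B_1$ for $1\le q\le Q$.*
6. *$|\sum_k\Pi_{i,k}[0,\lambda y]-n\lambda y|\le\zeta n\lambda$ for every entry $y$ of $y_0,\dots,y_J$.*

*Proof.* The variable $R_{ci}(k)$ is Poisson with mean $O(\lambda^a)$. So $P\{R_{ci}(k)>B\}\le\lambda^{aB/2}$ for large $C$. A union bound over $C^2n\le\lambda^{-3-2/a}$ triples gives item 1.

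In items 2–5, a given $k$ is counted with probability $O(\lambda^a)$, $O(\lambda^{1+a})$, $O(\lambda^2)$, and $O(\lambda^{2+a})$, respectively. Within a residue class modulo $3Q+1$, the indicators are independent. Apply the Chernoff bound $P(Z\ge s)\le(e\,EZ/s)^s$ in each class.

In items 2 and 3, $EZ/s=O(\lambda^{3a/4})$ and $s\to\infty$, so the failure probability is smaller than any power of $\lambda$. In item 4, $EZ=O(L)$, and in item 5, $EZ\le\lambda^{a/2}$ for large $C$. In both cases a large $B_1$ makes the failure probability $O(C^{-7})$. Item 6 follows from Bernstein's inequality, since $\zeta^2n\lambda\ge\lambda^{-1/2}$ for large $C$. A union bound over $c$ and $i$ completes the proof. ∎

On $G$, induction on $k$ using item 1 gives $\lambda_i(k)\le A\lambda$ and $N_i(k)\le U_i(k)$ for $k\le n$. Moreover, $N_i(k)=M_i(k)$ unless $U_i(k)\ge1$ and $R_{ii}(k)\ge2$. Items 3, 4, and 6 therefore give

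$$\sum_{k=1}^nN_i(k-q)=n\lambda\{1+O(\zeta)\}\quad(0\le q\le Q),\qquad \|O_{(c,i)}\|_\infty\le B^2B_1L.\tag{B.1}$$

### B.2 Reduction of the Fit to Correlograms

Write the intercept in $\theta$ as $\log\lambda+b$, and abbreviate $\gamma^{(c,i)}$ to $\gamma_i$. Let $\theta^{-i}$ be $\theta$ with block $i$ set to zero, and let $\nabla_i$ denote the gradient in that block.

**Lemma 2.** *Fix $m\ge\Gamma$. Suppose that $|b|\le1$, that all lag coefficients of $\theta$ are at most $m$, and that all blocks outside $V_c\cup\{i\}$ vanish. Then, uniformly on $G$,*

$$\ell_c(\theta)-\ell_c(\theta^{-i})=\mu e^b\sum_q(e^{\gamma_{iq}}-1)-\gamma_i^TO_{(c,i)}+O(\mu\zeta),\tag{B.2}$$

$$-\nabla_i\ell_c(\theta^{-i})=O_{(c,i)}-\mu e^b\mathbf 1+O(\mu\zeta).\tag{B.3}$$

*If all blocks outside $V_c$ vanish, then also $\partial\ell_c/\partial b=n\lambda\{e^b-1+O(\zeta)\}$.*

*Proof.* Call bin $k$ *simple for $q$* if $N_i(k-q)=1$ and this is the only spike of the neurons in $V_c\cup\{i\}$ during bins $k-Q,\dots,k-1$. By item 3 and (B.1), there are $n\lambda\{1+O(\zeta)\}$ such bins for each $q$. At most $Q\zeta n\lambda$ other bins have $x_i(k)\ne0$.

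Let $\xi_k=\sum_{v\ne i}\gamma_v^Tx_v(k)$. The left sides of (B.2) and (B.3) are

$$\lambda e^b\sum_ke^{\xi_k}\big(e^{\gamma_i^Tx_i(k)}-1\big)-\gamma_i^TO_{(c,i)}\qquad\text{and}\qquad O_{(c,i)}-\lambda e^b\sum_ke^{\xi_k}x_i(k).$$

The summands vanish when $x_i(k)=0$. In a simple bin, $\xi_k=0$ and $x_i(k)$ is a coordinate vector. In the remaining bins the summands are bounded, because all exponents are at most $mB$ by item 1. This proves (B.2) and (B.3).

For the last claim, the fitted mean equals $\lambda e^b$ outside the at most $\zeta n$ bins of item 2, and it is $O(\lambda)$ in those bins. Now use (B.1). ∎

The next lemma is a primal–dual witness argument in the sense of Wainwright (2009).

**Lemma 3.** *On $G$, for large $C$, every choice of admissible penalties determines vectors*

$$s_p=O_p-\mu\mathbf 1+O(\mu\zeta),\qquad p\in\mathcal E,$$

*with the following properties.*

*(a) If $s_p\in\operatorname{int}\partial\Omega_p(0)$ for all $p\in S_0$, and $s_p\notin\partial\Omega_p(0)$ for all $p\in S$, then the fit is unique and recovers $S$.*

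*(b) If some fit recovers $S$, then $s_p\in\partial\Omega_p(0)$ for all $p\in S_0$, and $s_p\notin\partial\Omega_p(0)$ for all $p\in S$.*

*Proof.* Fix $c\in\mathcal T$, and restrict (2.2) to parameters whose blocks outside $V_c$ vanish. The restricted design has full column rank. Indeed, it contains an empty bin and a simple bin for each $i\in V_c$ and each $q$. So the restricted objective is strictly convex.

Choose $m\ge\Gamma$ with $t(e^m-Q)>QB^2B_1m+1$. By coercivity of the penalties, the restricted objective has a minimizer $\hat\theta$ over the region $\{|b|\le1,\ \gamma_{iq}\le m\text{ for all }i,q\}$. The last claim of Lemma 2 gives $\hat b=O(\zeta)$. If some $\hat\gamma_{iq}$ equaled $m$, then (B.1) and (B.2) would give

$$\ell_c(\hat\theta)-\ell_c(\hat\theta^{-i})\ge\mu(e^m-Q)-QmB^2B_1L-o(1)>0.$$

Setting block $i$ to zero would then lower the loss without raising the penalty, which is impossible. Hence no constraint is active, and $\hat\theta$ is the unique minimizer of the restricted problem.

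For $p=(c,i)$, define $s_p=-\nabla_i\ell_c(\hat\theta^{-i})$. The stated expansion is (B.3).

If $p\in S$, then $\hat\gamma_i$ is the unique minimizer in block $i$ when the other blocks are held fixed. Thus $\hat\gamma_i=0$ if and only if $s_p\in\partial\Omega_p(0)$. If $p\in S_0$, then $\hat\theta^{-i}=\hat\theta$, and global optimality of $\hat\theta$ requires $s_p\in\partial\Omega_p(0)$. A fit that recovers $S$ must equal $\hat\theta$, so (b) follows.

For (a), convexity of $\ell_c$ and the optimality condition for $\hat\theta$ show that the objective at any $\theta$ exceeds its value at $\hat\theta$ by at least

$$\sum_{i\notin V_c}\{\Omega_{c,i}(\gamma_i)-s_{(c,i)}^T\gamma_i\}.$$

Under the hypothesis of (a), each term is positive unless $\gamma_i=0$. So $\hat\theta$ is the only global minimizer, and its parent blocks are nonzero. ∎

### B.3 Large Deviations of the Correlograms

For $p=(c,i)\in S_j$, write $y=y_j$ and define

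$$\widetilde O_{p,q}=\sum_{k=1}^n\Pi_{c,k}[0,\lambda y_q]\,M_i(k-q).$$

The vector $\widetilde O_p$ depends only on $\Pi_c$ and $\Pi_i$.

**Lemma 4.** *On $G$, $\|O_p-\widetilde O_p\|_\infty\le B^2B_1$ and $\|\widetilde O_p\|_\infty\le B^2B_1L$. For each neuron $v$ there is an event $G_v\supset G$, determined by $\Pi_v$, with the following property. If $v\in\{c,i\}$ and $m$ is fixed, then uniformly on $G_v$ and over $w$ with $\max_qw_q\le m$,*

$$\log E\{\exp(w^T\widetilde O_p)\mid\Pi_v\}=\mu\sum_qy_q(e^{w_q}-1)+O(\mu\zeta).\tag{B.4}$$

*Proof.* The $k$th terms of $O_{p,q}$ and $\widetilde O_{p,q}$ both vanish unless $U_c(k)U_i(k-q)\ge1$. Suppose this holds and $R_{ci}(k)=2$. Then $\lambda_i(k-q)=\lambda$, so $N_i(k-q)=M_i(k-q)\in\{0,1\}$. If this value is $1$, then $\lambda_c(k)=\lambda y_q$. In either case the two terms agree. Items 1, 4, and 5 now give the first two claims.

Call a point of $U_v$ in bin $k$ *isolated* if $\sum_{|l-k|\le Q}U_v(l)=1$. Let $G_v$ be the event that this sum is at most $B$ for all $k\le n$, that at most $\zeta n\lambda$ of the bins $k\le n$ contain a nonisolated point, and that item 6 holds for $v$.

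Given $\Pi_c$, we have $w^T\widetilde O_p=\sum_{l\ge1}F_lM_i(l)$, where $F_l=\sum_{q:\,l+q\le n}w_q\Pi_{c,l+q}[0,\lambda y_q]$. The left side of (B.4) is then $\lambda\sum_l(e^{F_l}-1)$. An isolated point of $U_c$ at height $h$ contributes $\lambda\sum_q(e^{w_q}-1)I(h\le\lambda y_q)$. Item 6 counts these points.

Given $\Pi_i$, put $F_k(h)=\sum_qw_qM_i(k-q)I(h\le\lambda y_q)$. Campbell's formula shows that the left side of (B.4) is $\sum_{k\le n}\int_0^{A\lambda}\{e^{F_k(h)}-1\}\,dh$. Each isolated point counted by $M_i$ contributes $\lambda\sum_qy_q(e^{w_q}-1)$, and there are $n\lambda\{1+O(\zeta)\}$ such points.

In both cases, the nonisolated points and the points within $Q$ bins of either end affect $O(\zeta n\lambda)$ terms. Each of these terms is $O(\lambda)$, because the exponents are bounded above. ∎

**Proof of Theorem 1.** *Step 1: no correlogram lies far outside its ball.* Let $o$ be an integer vector in $[0,B^2B_1L]^Q$. Apply Markov's inequality and (B.4) with $w_q=\log\{o_q/(\mu y_q)\}$, letting $w_q\to-\infty$ when $o_q=0$. On $G_c$ this gives

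$$P(\widetilde O_p=o\mid\Pi_c)\le2\exp\{-\mu D(o/\mu,y_j)\}.$$

There are $O(L^Q)$ such vectors. By a union bound, with probability tending to one,

$$\mu D(\widetilde O_p/\mu,y_j)\le\log|S_j|+(Q+1)\log L\qquad\text{for all }j\text{ and all }p\in S_j.\tag{B.5}$$

The sublevel sets of $D(\cdot,y_j)$ are compact. So all the points $O_p/\mu$, $p\in S_j$, lie within $o(1)$ of $\mathcal B_j$. If $\beta_j=0$, the ball is a single point and (i) is proved for this class.

*Step 2: the correlograms fill the ball.* Let $\beta_j>0$. The points $x$ with $I:=tD(x,y_j)<\beta_j$ are dense in $\mathcal B_j$. By compactness, it suffices to show that every small open ball $\mathcal U$ centered at such an $x$ contains some $\widetilde O_p/\mu$, $p\in S_j$, with probability tending to one.

Put $\epsilon=(\beta_j-I)/3$ and $E_p=\{\widetilde O_p/\mu\in\mathcal U\}$. We use the Gärtner–Ellis theorem (Dembo and Zeitouni 1998, Theorem 2.3.6). It states that if scaled log moment generating functions converge to an everywhere finite differentiable limit, then the large deviation principle holds, with the Legendre transform of that limit as rate function. By (B.4), the speed here is $\mu$ and the rate function is $D(\cdot,y_j)$. For sufficiently small $\mathcal U$ and either endpoint $v$ of $p$, it follows that on $G_v$,

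$$e^{-\{I+o(1)\}L}\le P(E_p\mid\Pi_v)\le e^{-(I-\epsilon/2)L}.\tag{B.6}$$

These bounds are uniform, since the theorem applies along any sequence of realizations in $G_v$.

Discard at most half of $S_j$ so that no pair occurs in both directions. Regard the remainder $S'$ as an undirected graph with maximum degree $\Delta$. Events $E_p$ on disjoint edges are independent. Events on the edges at a vertex $v$ are independent given $\Pi_v$.

If $\Delta\ge e^{(I+\epsilon)L}$, condition on $\Pi_v$ at a vertex of degree $\Delta$. By (B.6), one of its events occurs with probability tending to one.

Otherwise, let $Z$ count the events $E_p$, $p\in S'$, that occur. Then $EZ\ge|S'|e^{-\{I+o(1)\}L}\to\infty$, and

$$\operatorname{var}Z\le EZ+2|S'|\Delta\{e^{-(2I-\epsilon)L}+O(C^{-5})\}.$$

Since $e^{-(2I-\epsilon)L}\ge e^{-2L}\ge C^{-4}$, we obtain

$$\operatorname{var}Z/(EZ)^2\le o(1)+e^{\{I+2\epsilon-\beta_j+o(1)\}L}\to0.$$

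Chebyshev's inequality completes the proof of (i).

*Step 3.* By (i) and Lemma 3, the set $\{\mathbf 1+s_p/\mu:p\in S_j\}$ converges to $\mathcal B_j$ in Hausdorff distance, uniformly over the penalties. Parts (a) and (b) of Lemma 3 now give (ii). ∎

### B.4 The Thresholds

**Proof of Theorem 2.** For (2.3), the acceptance set is $K=\{x:\|x-\mathbf 1\|_{(\alpha)}\le\rho\}$ with $\rho=\eta r_\alpha/\lambda^2$. By (A.1) and (A.3),

$$\max_{x\in\mathcal B_0}\|x-\mathbf 1\|_{(\alpha)}=\varrho(t)$$

for every $\alpha$. The maximum is attained at $\mathbf 1+(\varrho(t),0,\dots,0)^T$.

The function $d_\alpha-\varrho$ is strictly increasing in $t$. Hence it is positive above $t_{\rm SGL}(\alpha)$ and negative below. Above the threshold, choose a constant $\rho\in(\varrho(t),d_\alpha(t))$ and apply Theorem 1(ii)(a).

Below the threshold, fix $\epsilon<\{\varrho(t)-d_\alpha(t)\}/2$. By Theorem 1(ii)(b), recovery with some $\alpha'\ge\alpha$ would require

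$$\varrho(t)-\epsilon\le\rho\le d_{\alpha'}(t)+\epsilon\le d_\alpha(t)+\epsilon,$$

which is impossible. Part (iii) holds because $d_\alpha$ is nonincreasing in $\alpha$ and $\varrho$ does not depend on $\alpha$. ∎

**Proof of Theorem 3.** The balls $\mathcal B_0$ and $\mathcal B_j$ are disjoint if and only if

$$\min_{x\ge0}\ \max_{0\le u\le1}\big[(1-u)\{tD(x,\mathbf 1)-1\}+u\{tD(x,y_j)-\beta_j\}\big]>0.$$

The expression is convex in $x$ and linear in $u$, so the minimax theorem allows us to exchange the two operations. For fixed $u$, the minimum is attained at $x_q=y_{jq}^u$ and equals

$$t\sum_q(1-u+uy_{jq}-y_{jq}^u)-(1-u+u\beta_j).$$

This is nonpositive at $u=0$ and $u=1$. So the two balls are disjoint exactly when $t$ exceeds the infimum in (3.1).

*(i)* By (B.1), $\hat\mu_p=\mu\{1+O(\zeta)\}$. Also $\partial\Omega_p(0)=(1+L^{-1/2})H(\hat\mu_p,L)$. Hence $\mathbf 1+\partial\Omega_p(0)/\mu$ converges to $\mathcal B_0$, uniformly in $p$. Since $t>t^*$, the ball $\mathcal B_0$ is at positive distance from every $\mathcal B_j$ with $j\ge1$. Theorem 1(i) therefore gives $s_p\notin\partial\Omega_p(0)$ for all $p\in S$.

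For $p\in S_0$, (B.5) gives $\widetilde O_p-\mu\mathbf 1\in H(\mu,L+(Q+1)\log L)$. We have $H(\kappa\nu,\kappa L)=\kappa H(\nu,L)$ for $\kappa>0$. By convexity, $H(\nu,\kappa L)\subset\kappa H(\nu,L)$ for $\kappa\ge1$. Thus

$$\widetilde O_p-\mu\mathbf 1\in\{1+O(L^{-1}\log L)\}\,H(\hat\mu_p,L).$$

By (A.2), $H(\hat\mu_p,L)$ contains a Euclidean ball about $0$ with radius of order $L$. By Lemmas 3 and 4, $s_p=\widetilde O_p-\mu\mathbf 1+O(1)$. So the last display also holds for $s_p$. Since $L^{-1}\log L=o(L^{-1/2})$, the vector $s_p$ is interior to $\partial\Omega_p(0)$. Lemma 3(a) now applies.

*(ii)* Let $\Sigma$ be the set of placements of class $j$, and let $f_\sigma$ be the probability mass function of the data under $\sigma\in\Sigma$.

Under a uniform placement, the number of relocated connections that enter a given target is hypergeometric, with mean at most $2\lambda^{a-1}$. The Chernoff bound applies to this distribution (Hoeffding 1963). Hence all but a vanishing fraction of the placements satisfy Condition A1 with $a/2$ in place of $a$. The preceding results hold along every sequence of such placements, and so they hold uniformly over them.

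Choose $t'\in(t,t^*)$ and a point of $\mathcal B_0(t')\cap\mathcal B_j(t')$. Moving it slightly toward $y_j$ gives a point $x'\in\mathcal B_j(t)$ with positive entries and $tD(x',\mathbf 1)<1$. For small $\delta>0$, the point $x=x'+\delta g_j$ then lies in $\mathcal B_0(t)$.

By Theorem 1(i), with probability tending to one under $\sigma$, there are a class-$j$ pair $p$ with $O_p/\mu=x'+o(1)$ and an unconnected pair $p'$ with $O_{p'}/\mu=x+o(1)$. Let $\sigma'$ be obtained by moving the connection from $p$ to $p'$. Apply (B.2) with $b=0$, first to the deletion and then to the insertion. The terms $\mu\sum_q(y_{jq}-1)$ cancel, and

$$\log(f_{\sigma'}/f_\sigma)=g_j^T(O_{p'}-O_p)+o(1)=\mu\{\delta\|g_j\|_2^2+o(1)\}\ge\epsilon L$$

for a constant $\epsilon>0$.

Thus, for all but a vanishing fraction of $\sigma$, we have $f_\sigma\le e^{-\epsilon L}\max_{\sigma'}f_{\sigma'}$ with $P_\sigma$-probability tending to one. For any estimator $\hat\sigma$,

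$$\frac1{|\Sigma|}\sum_\sigma P_\sigma(\hat\sigma=\sigma)\le o(1)+\frac{e^{-\epsilon L}}{|\Sigma|}\sum_{\rm data}\max_{\sigma'}f_{\sigma'}\le o(1)+e^{-\epsilon L}.$$

Given the other classes, the graph determines $\sigma$, so the claim follows. ∎

**Proof of Corollary 1.** If $\beta_1=0$, then $\mathcal B_1=\{\mathbf 1+z\}$, which gives both formulas. The equality case follows from (A.1) and (A.3).

For an inhibitory kernel, $\|z\|_{(\alpha)}\le r_\alpha$. By (A.2), (A.3), and the monotonicity of $\psi$,

$$\frac{\sum_q\phi(z_q)}{\phi(\|z\|_{(\alpha)})}\le\frac{\|z\|_2^2}{\|z\|_{(\alpha)}^2\,\psi(r_\alpha)}\le\frac{Q}{r_\alpha^2\,\psi(r_\alpha)}=\frac Q{\phi(r_\alpha)}.$$

The bound is approached as $z\to-\mathbf 1$. This proves (i).

For (ii), $y_1\in\mathcal B_1$ gives $d_\alpha(t)\le r_\alpha$, and hence $t_{\rm SGL}(\alpha)\ge1/\phi(r_\alpha)$. For each fixed $t$, the ball $\mathcal B_1(t)$ shrinks to $\{0\}$ as $g\to-\infty$. Therefore $d_\alpha(t)\to r_\alpha$, which gives the first limit. The second follows because $D(0,\mathbf 1)=Q$, so that $0\notin\mathcal B_0(t)$ when $t>1/Q$, while $y_1\in\mathcal B_0(t)$ when $t\le1/Q$. ∎

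**Proof of Corollary 2.** Let $g$ be inhibitory and $t<t_{\rm even}$. Then $\mathbf 1-z$ is interior to $\mathcal B_0$. Choose $\epsilon$ so that $\mathcal B_0$ contains the ball of radius $3\epsilon$ about this point.

If an even penalty recovers $S$, then Theorem 1(ii)(b) and (F) show that $K$ contains the ball of radius $2\epsilon$ about $\mathbf 1-z$. By symmetry, $K$ also contains the ball of radius $2\epsilon$ about $\mathbf 1+z=y_1$. This contradicts Theorem 1(ii)(b). As $g\to-\infty$, we have $t_{\rm even}\to1/\{Q\phi(1)\}$ and $t^*\to1/Q$. This proves (i).

For (ii), choose $t'\in(t_{\rm even},t)$ and let $W=\{w:\sum_q\phi(|w_q|)\le1/t'\}$. The support function of $\mu W$ is an even admissible penalty with $K=\mathbf 1+W$. By (A.1), $K$ contains a neighborhood of $\mathcal B_0$. It misses a neighborhood of $y_1$ because $t'>t_{\rm even}$. Theorem 1(ii)(a) gives recovery, and (A.2) gives the bound on the ratio. ∎

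**Proof of Corollary 3.** Some kernel has $t^*<t$. Applying Theorem 1(ii)(b) and (F) to it, we find that the nonrandom set $K$ eventually contains a fixed ball about any given interior point of $\mathcal B_0$. This proves the first claim, and it applies in particular to the point $\mathbf 1$.

Suppose now that $tD(x,\mathbf 1)>1$ and that $x\in K$ along a subsequence. Choose $\delta\in(0,1)$ so small that $y=x+\delta(\mathbf 1-x)$ still satisfies $tD(y,\mathbf 1)>1$. By convexity, $K$ contains a fixed ball about $y$ along that subsequence. By Theorem 1(ii)(b), a single connection with kernel $\log y$ is then not recovered. But this kernel has $t^*=1/D(y,\mathbf 1)<t$, a contradiction. ∎

## REFERENCES

Abbe, E., and Sandon, C. (2015), "Community Detection in General Stochastic Block Models: Fundamental Limits and Efficient Algorithms for Recovery," in *Proceedings of the 56th IEEE Symposium on Foundations of Computer Science*, pp. 670–688.

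Aertsen, A. M. H. J., and Gerstein, G. L. (1985), "Evaluation of Neuronal Connectivity: Sensitivity of Cross-Correlation," *Brain Research*, 340, 341–354.

Ahmadi-Javid, A. (2012), "Entropic Value-at-Risk: A New Coherent Risk Measure," *Journal of Optimization Theory and Applications*, 155, 1105–1123.

Brémaud, P., and Massoulié, L. (1996), "Stability of Nonlinear Hawkes Processes," *Annals of Probability*, 24, 1563–1588.

Butucea, C., Ndaoud, M., Stepanova, N. A., and Tsybakov, A. B. (2018), "Variable Selection With Hamming Loss," *Annals of Statistics*, 46, 1837–1875.

Cai, B., Zhang, J., and Guan, Y. (2024), "Latent Network Structure Learning From High-Dimensional Multivariate Point Processes," *Journal of the American Statistical Association*, 119, 95–108.

Dembo, A., and Zeitouni, O. (1998), *Large Deviations Techniques and Applications* (2nd ed.), New York: Springer.

De Santis, E., Galves, A., Nappo, G., Piccioni, M., and Pouzat, C. (2026), "Estimating the Interaction Graph of a Stochastic Neuronal Dynamics With Excitatory and Inhibitory Mechanisms of Different Type," arXiv:2612.46884.

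Hall, E. C., Raskutti, G., and Willett, R. M. (2019), "Learning High-Dimensional Generalized Linear Autoregressive Models," *IEEE Transactions on Information Theory*, 65, 2401–2422.

Hansen, N. R., Reynaud-Bouret, P., and Rivoirard, V. (2015), "Lasso and Probabilistic Inequalities for Multivariate Point Processes," *Bernoulli*, 21, 83–143.

Hoeffding, W. (1963), "Probability Inequalities for Sums of Bounded Random Variables," *Journal of the American Statistical Association*, 58, 13–30.

Hoeffding, W. (1965), "Asymptotically Optimal Tests for Multinomial Distributions," *Annals of Mathematical Statistics*, 36, 369–401.

Ivanoff, S., Picard, F., and Rivoirard, V. (2016), "Adaptive Lasso and Group-Lasso for Functional Poisson Regression," *Journal of Machine Learning Research*, 17(55), 1–46.

Kobayashi, R., et al. (2019), "Reconstructing Neuronal Circuitry From Parallel Spike Trains," *Nature Communications*, 10, 4468.

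Linkerhägner, J., Bortolasi, M., Baldassari, L., de Hoop, M. V., and Dokmanić, I. (2026), "On Minimal Observation Time for Recovering Latent Hawkes Networks," arXiv:2605.08400.

Mark, B., Raskutti, G., and Willett, R. (2019), "Network Estimation From Point Process Data," *IEEE Transactions on Information Theory*, 65, 2953–2975.

Simon, N., Friedman, J., Hastie, T., and Tibshirani, R. (2013), "A Sparse-Group Lasso," *Journal of Computational and Graphical Statistics*, 22, 231–245.

Wainwright, M. J. (2009), "Sharp Thresholds for High-Dimensional and Noisy Sparsity Recovery Using $\ell_1$-Constrained Quadratic Programming (Lasso)," *IEEE Transactions on Information Theory*, 55, 2183–2202.

Zhang, C., Chai, Y., Guo, X., Gao, M., Devilbiss, D., and Zhang, Z. (2016), "Statistical Learning of Neuronal Functional Connectivity," *Technometrics*, 58, 350–359.
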